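# Optimal Change-Point Localization in Contaminated High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Lin and Willett proved that multiple change-points in sparse regression can be localized at a nearly optimal rate when every observation follows the model. We remove this requirement. Covariates and responses may be replaced by arbitrary values, at a steady rate $\epsilon$ and in bursts of size $m$. Let $\nu\le1$ be the standardized jump size, $\Delta$ the spacing and $s$ the sparsity. We show that all change-points are found once $\nu^2\gtrsim s\log(pn)/\Delta+(\epsilon+m/\Delta)^2$, with localization error $O_p(\nu^{-2}+m/\nu)$. Both statements are minimax optimal up to constants in the sparse high-dimensional regime. We then attain the same error in polynomial time, with unknown design covariance, noise level, sparsity and spacing. This takes a stronger signal condition, which we match up to logarithmic factors by a lower bound for low-degree polynomials. Without contamination the conditions coincide, and the theorem of Wang et al. follows with a smaller error.

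## 1 Introduction

Change-point methods divide a long record into periods with a stable distribution. Long records also contain faulty measurements, and a method has to distinguish these from structural change. For a univariate mean, Li and Yu (2021) studied this problem in a version of Huber's (1964) model in which the law of the outliers varies over time. We study it in high-dimensional regression. Here a corrupted covariate vector can look ordinary in each coordinate and still have high leverage in an unknown sparse direction.

**Model 1.** The clean observations satisfy
$$y_t^\circ=x_t^{\circ\top}\beta_t^*+\xi_t,\qquad 1\le t\le n,$$
where $x_t^\circ\sim N_p(0,\Sigma)$ and $\xi_t\sim N(0,\sigma^2)$ are independent, $\Sigma\succ0$ and $\sigma>0$. There are integers $0=\eta_0<\dots<\eta_{K+1}=n$ such that $\beta_t^*\ne\beta_{t+1}^*$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$.

We observe pairs $(x_t,y_t)$. The quadruples $(x_t^\circ,y_t^\circ,x_t,y_t)$ are independent over $t$. Let $\mathcal O=\{t:(x_t,y_t)\ne(x_t^\circ,y_t^\circ)\}$ and $\pi_t=\mathbb P(t\in\mathcal O)$. The only further restriction is
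$$\sum_{t\in I}\pi_t\le m+\epsilon|I|\quad\text{for every interval }I.\tag{1}$$

The corruption at time $t$ may depend on all the parameters and on the clean pair at that time. Taking $m=0$ includes time-varying Huber contamination. Taking $\epsilon=0$ includes $m$ arbitrary outliers at the worst possible positions.

**Notation**: We assume $n\ge3$ and put $L=\log(pn)$ and $\mathrm{sgn}(0)=1$. For matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms. We write $A[\theta]=\theta^\top A\theta$ for a matrix, $F[\theta]=\langle F,\theta^{\otimes4}\rangle$ for a tensor of order four, and $\|\theta\|_\Sigma^2=\Sigma[\theta]$. Intervals consist of integers. The constants $c,C$ depend at most on $c_x,C_x$ below.

The case $m=\epsilon=0$ has been studied extensively. After work by Lee et al. (2016) and Leonardi and Bühlmann (2016), Wang et al. (2021) introduced the projection method VPWBS. For bounded jumps and $\Delta\kappa^2\gg sL$, their main theorem gives error $(1+\mathfrak N)\log(n)/\kappa_k^2$, where $\mathfrak N=\max_t\|\beta_t^*\|_2^2$. Rinaldo et al. (2021) and Cho and Owens (2024) analyzed dynamic programming and moving windows. Li et al. (2023) and Xu et al. (2024) obtained error $O_p(\kappa_k^{-2})$ under signal conditions at least quadratic in $s$. Gao and Wang (2022), Cho et al. (2025) and Cho and Li (2025) relaxed sparsity.

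The closest robust result is that of Cho and Li (2026), who treat a single change under weak moment conditions on the design and the noise. There, too, the linear model holds for every observation. We know of no earlier localization guarantee for this problem when some pairs $(x_t,y_t)$ are arbitrary.

**Assumption 1.**
**a.** $c_xI\preceq\Sigma\preceq C_xI$ for known positive constants $c_x,C_x$.
**b.** $\|\beta_t^*\|_0\le s$ for all $t$, where $s\ge1$.

**Key quantities**: Define
$$\kappa_k=\|\beta^*_{\eta_k+1}-\beta^*_{\eta_k}\|_\Sigma,\qquad \nu_k=\min\{1,\kappa_k/\sigma\},\qquad \Delta_k=\min\{\eta_k-\eta_{k-1},\eta_{k+1}-\eta_k\}.$$
We write $\kappa,\nu,\Delta$ for lower bounds on these over $k$. An interval of length $h$ has expected contaminated fraction at most $\epsilon_h=\epsilon+m/h$. Our procedure has three versions, governed by
$$\begin{aligned}
\Psi_0(h)&=\frac{sL}{h}+\epsilon_h^2,\\
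\Psi_1(h)&=\frac{sL}{h}+\epsilon_hs\sqrt{\frac Lh}+\epsilon_h,\\
\Psi_2(h)&=\frac{sL}{h}+\epsilon_hs\sqrt{\frac Lh}+\epsilon_h^2\log\Big(2+\frac1{\epsilon_h}\Big)+\epsilon_hs\,\epsilon_n^{1/2}\Big(\frac{L^5}{n}\Big)^{1/4}.
\end{aligned}$$
All three equal $sL/h$ when $m=\epsilon=0$.

**Our contributions**: Version $j$ of our procedure recovers $K$ if $\nu_k^2\ge C\Psi_j(\Delta_k)$ for all $k$. Its error at $\eta_k$ is $O_p(\nu_k^{-2}+m/\nu_k)$, with an exponential tail. Above the threshold, therefore, the steady rate $\epsilon$ does not affect the order of the error, and a burst of size $m$ costs $m/\nu_k$.

Version 0 is minimax optimal but searches over supports. Versions 1 and 2 run in polynomial time, and we give evidence that $\min(\Psi_1,\Psi_2)$ is the computational threshold up to logarithms. The main technical step is a robust estimate of $\Sigma$ whose error has a small spectral part and a small entrywise part. It is pooled over the whole series, so its cost falls on $n$ and not on $\Delta$.

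| Method | Contamination | Signal condition | Error | Polynomial time |
|---|---|---|---|---|
| Wang et al. (2021) | none | $\Delta\kappa^2\gg sL$ | $(1+\mathfrak N)\kappa^{-2}\log n$ | yes |
| Li et al. (2023) | none | $\Delta\kappa^2\gg s^2L^3$ | $O_p(\kappa^{-2})$ | yes |
| Version 0 | $\epsilon\lesssim\kappa$ | $\Delta\kappa^2\gtrsim sL$ | $O_p(\kappa^{-2})$ | no |
| Version 1 | $\epsilon\lesssim\kappa^2$ | $\Delta\kappa^2\gtrsim sL+\epsilon^2s^2L/\kappa^2$ | $O_p(\kappa^{-2})$ | yes |
| Version 2 | $\epsilon\sqrt{\log(1/\epsilon)}\lesssim\kappa$ | as for Version 1, and $n\gtrsim L^5(1+\epsilon^6s^4/\kappa^8)$ | $O_p(\kappa^{-2})$ | yes |

*Table 1. Comparison for $m=0$, small $\epsilon$, $\sigma=1$ and $\kappa\le1$.*

Section 2 describes the projection and the local estimators. Section 3 gives the algorithm and the main theorem, Section 4 the lower bounds, and Section 5 a discussion. Proofs are in the appendices.

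## 2 A General Framework and Robust Local Screening

### 2.1 A sign-projection framework

Suppose that $\alpha_-$ and $\alpha_+$ estimate the coefficients before and after a change. Wang et al. (2021) reduce the problem to a change in the mean of $(\alpha_+-\alpha_-)^\top x_ty_t$. One outlier can dominate this series. We keep their projection direction and their use of sample splitting, but work with
$$z_t=\mathrm{sgn}\{x_t^\top(\alpha_+-\alpha_-)\}\;\mathrm{sgn}\{y_t-x_t^\top(\alpha_++\alpha_-)/2\}.\tag{2}$$
Thus observation $t$ votes for whichever of $\alpha_-,\alpha_+$ leaves the smaller absolute residual. With accurate estimates, a clean vote has mean at most $-\nu_k/5$ before the change and at least $\nu_k/5$ after it. Contamination moves this mean by at most $2\pi_t$.

We split time into the classes $T_i=\{t\le n:t\equiv i \bmod 3\}$. The class $T_0$ is used for estimation, $T_1$ for detection and $T_2$ for localization. Window lengths belong to $\mathcal H=\{3,6,12,24,\dots\}$.

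### 2.2 Robust Local Screening (RLS)

The constants $C_0,\dots,C_4$ below are chosen sufficiently large, in that order. Put $q_h=C_0(\epsilon_h+L/h)$. For a set $J$ of $N$ times, define
$$\mathcal W(J,q)=\Big\{w\in[0,1]^J:\sum_tw_t\ge(1-q)N\Big\},\qquad S_w=\frac1N\sum_{t\in J}w_tx_tx_t^\top.$$
Call symmetric matrices $A,B$ **$(\omega,a)$-close** if
$$|\langle U,A-B\rangle|\le\omega\operatorname{tr}U+a\|U\|_1\quad\text{for all }U\succeq0.$$
By the minimax theorem, this is equivalent to the semidefinite constraint
$$E_1-\omega I\preceq A-B\preceq E_2+\omega I\quad\text{for some symmetric }E_1,E_2\text{ with }\|E_i\|_{\max}\le a.\tag{3}$$

The zero matrix is $(C_x,0)$-close to $\Sigma$. The first algorithm improves this trivial approximation.

**Algorithm 1 (pooled covariance).** Set $J=T_0$, $q=q_n$, $b=C_1L^{5/2}n^{-1/2}$ and $(\Gamma,\omega,a)=(0,C_x,0)$. Repeat the following $\lceil\log_2n\rceil$ times, then output $(\Gamma,\omega,a)$.

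1. Let $g_x(\theta)=\{(x^\top\theta)^2-3\Gamma[\theta]\}^2$. Find $w\in\mathcal W(J,q)$ and a tensor $F$ with $\|F\|_{\max}\le81a^2+b$ such that
$$6\Gamma[\theta]^2+81\omega^2\|\theta\|_2^4+F[\theta]-\frac1N\sum_{t\in J}w_tg_{x_t}(\theta)\tag{4}$$
is a sum of squares of polynomials in $\theta$.
2. Set $\omega\leftarrow\omega/2+C_2q\log(1/q)$ and $a\leftarrow a/2+C_2(\sqrt{qb}+\sqrt{L/n})$.
3. Replace $\Gamma$ by any matrix with $0\preceq\Gamma\preceq C_xI$ that is $(\omega/2,a/2)$-close to $S_w$.

The factor 3 in $g_x$ makes the clean expectation of $g_x$ depend on $\Sigma-\Gamma$ only to second order. This is why the iteration contracts.

**Algorithm 2 (RLS).** The input is an interval $I$ of length $h\in\mathcal H$. Let $J=I\cap T_0$ and $N=h/3$.

*Version 0.* Output
$$\widehat\beta_I\in\arg\min_{\|\beta\|_0\le s}\ \max_{\|u\|_0\le2s}\ \frac1N\sum_{t\in J}\mathrm{sgn}(x_t^\top u)\,\mathrm{sgn}(y_t-x_t^\top\beta).$$

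*Versions 1 and 2.* Version 1 uses $(\Gamma,\omega,a)=(0,C_x,0)$, and Version 2 uses the output of Algorithm 1. Set
$$a_h=a+C_3\sqrt{L/h},\qquad\lambda=C_4\big(\sqrt{L/h}+\sqrt{q_ha_h}\big).$$
Find $w\in\mathcal W(J,q_h)$ and a symmetric $E$ with $\|E\|_{\max}\le a_h$ and $S_w\preceq\Gamma+\omega I+E$. Output
$$\widehat\beta_I\in\arg\min_\beta\ \frac1N\sum_{t\in J}w_t|y_t-x_t^\top\beta|+\lambda\|\beta\|_1.$$
If $q_h>1/4$ or a required program is infeasible, output zero.

Versions 1 and 2 use linear and semidefinite programs of polynomial size, which we count as polynomial-time operations.

**Theorem 1.** *Fix $j\in\{0,1,2\}$ and suppose Assumption 1 holds. Part a is not needed for $j=0$. For $j=2$, suppose also that $n\ge L^5$. With probability at least $1-n^{-4}$, Version $j$ satisfies*
$$\|\widehat\beta_I-\beta\|_\Sigma^2\le C\sigma^2\Psi_j(h)$$
*on every interval $I$ of length $h\in\mathcal H$ such that $\beta_t^*\equiv\beta$ on $I$ and $\Psi_j(h)\le c$.*

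Version 0 is the regression depth estimator of Rousseeuw and Hubert (1999), whose sparse rate is due to Gao (2020). Weighting the covariates before minimizing a Lipschitz loss follows Pensia et al. (2020) and, in sparse regression, Sasai and Fujisawa (2022) and Liu and Novikov (2024). Semidefinite weighting for sparse problems goes back to Balakrishnan et al. (2017). The Gaussian relation between second and fourth moments was used for robust covariance estimation by Diakonikolas et al. (2016), and for sparse means with unknown covariance by Diakonikolas et al. (2022).

The bound for Version 2 may be of interest even without change-points. For unknown $\Sigma$ and a broader class of designs, Liu and Novikov (2024) obtain error $O(\sigma\epsilon^{3/4})$ from about $s^4/\epsilon^3$ observations. For Gaussian designs, Version 2 gives $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$ from $O(s^4L^5/\epsilon^2)$ observations.

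## 3 Sign-Projected Segmentation

A *probe* is a pair $(t,h)$ with $h\in\mathcal H$ and $2h\le t\le n-2h$. Its *core* is $(t-h,t+h]$. Its votes $z_i$, for $i$ in the core, are given by (2) with
$$\alpha_-=\widehat\beta_{(t-2h,t-h]},\qquad\alpha_+=\widehat\beta_{(t+h,t+2h]}.$$
We test each probe and give priority to short significant cores, as in Baranowski et al. (2019) and Pilliat et al. (2023).

**Algorithm 3 (Sign-Projected Segmentation).**

*Stage 1.* For each probe compute
$$W_{t,h}=\sum_{i\in(t,t+h]\cap T_1}z_i-\sum_{i\in(t-h,t]\cap T_1}z_i.$$
Flag its core if $W_{t,h}>3\sqrt{h\log n}+4h\epsilon_h$.

*Stage 2.* Visit the flagged cores in increasing order of length. Select a core if it is disjoint from those already selected. Let $\widetilde\eta_1<\dots<\widetilde\eta_{\widehat K}$ be the centers of the selected cores, and set $\widetilde\eta_0=0$ and $\widetilde\eta_{\widehat K+1}=n$.

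*Stage 3.* For each $k$, let $h$ be the largest member of $\mathcal H$ with $4h\le\min\{\widetilde\eta_k-\widetilde\eta_{k-1},\widetilde\eta_{k+1}-\widetilde\eta_k\}$. Using the probe $(\widetilde\eta_k,h)$, output
$$\widehat\eta_k\in\arg\min_{|\tau-\widetilde\eta_k|\le h}\ \sum_{i\in(\widetilde\eta_k-h,\tau]\cap T_2}z_i.$$
If there is no such $h$, output $\widetilde\eta_k$.

**Theorem 2.** *Under the conditions of Theorem 1, run Algorithm 3 with Version $j$ of RLS. Suppose that*
$$\nu_k^2\ge C_{\rm snr}\Psi_j(\Delta_k),\qquad k=1,\dots,K,\tag{5}$$
*for a sufficiently large constant $C_{\rm snr}$. Then $\widehat K=K$ on an event $\mathcal E$ of probability at least $1-n^{-3}$, and for every $k$ and $u\ge1$,*
$$\mathbb P\Big(\mathcal E\cap\Big\{|\widehat\eta_k-\eta_k|>C\Big(\frac{u}{\nu_k^2}+\frac m{\nu_k}\Big)\Big\}\Big)\le2e^{-u}.$$

When $m=\epsilon=0$, condition (5) reads $\Delta_k\nu_k^2\ge C_{\rm snr}sL$, which follows from the assumptions of Wang et al. (2021). Taking $u=4\log n$ gives their conclusion without the factor $1+\mathfrak N$. A fixed $u$ also removes the logarithm at each change-point. No upper bound on the coefficients or the jumps is needed.

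For $m=0$ and a small constant $\epsilon$, a positive fraction of all observations is arbitrary. The error is still $O_p(\nu_k^{-2})$, the same order as for clean data with known coefficients on both sides.

**Discussion on tuning parameters**: Versions 1 and 2 use only $(m,\epsilon)$ and the constants in Assumption 1a. Version 0 uses $(m,\epsilon)$ and $s$. Some bound on the contamination is unavoidable, since a burst can imitate a short segment exactly.

**Remark 1.** Suppose instead that an adversary sees the entire clean sample before choosing $\mathcal O$, subject to $|\mathcal O\cap I|\le m+\epsilon|I|$. With $s$ known, a small modification of Algorithm 3 still recovers $K$ under (5), with errors at most $C(sL/\nu_k^2+m/\nu_k)$, with probability at least $1-n^{-3}$. See Appendix B.

## 4 Lower Bounds

Fix $\nu\in(0,1]$ and an integer $1\le\Delta\le n/3$. Let $\mathcal P$ contain the instances of Model 1 with $\sigma=1$, $\frac12I\preceq\Sigma\preceq I$, sparsity at most $s$, and $\Delta_k\ge\Delta$, $\nu_k\ge\nu$ for all $k$.

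**Theorem 3.**

**a.** *If $p\ge\max\{n,s^3,C\}$ and $\nu^2\le c\Psi_0(\Delta)$, then every estimator satisfies $\sup_{\mathcal P}\mathbb P(\widehat K\ne K)\ge1/4$.*

**b.** *For every estimator $\widehat\eta$, some member of $\mathcal P$ with $K=1$ and $\nu_1=\nu$ satisfies*
$$\mathbb P\Big(|\widehat\eta-\eta_1|\ge\tfrac18\min\{\Delta,\ \nu^{-2}+m/\nu\}\Big)\ge\tfrac14.$$

The signal condition of Version 0 and the error of all three versions are therefore optimal. To examine the additional terms in $\Psi_1$ and $\Psi_2$, put
$$\Phi=\epsilon_\Delta\Big(\frac{s}{\sqrt\Delta}+\min\Big\{1,\ \frac{s\,\epsilon_n^{1/2}}{n^{1/4}}\Big\}\Big).$$
For $\epsilon_\Delta\le1$, the quantities $\min\{\Psi_1(\Delta),\Psi_2(\Delta)\}$ and $\Psi_0(\Delta)+\Phi$ agree up to logarithmic factors. If $\epsilon_\Delta<\Delta^{-1/2}$, then $\Phi\le2s/\Delta$, so Theorem 3 already applies. The next theorem treats the remaining case.

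**Theorem 4.** *Let $p\ge s^2$, $\Delta^{-1/2}\le\epsilon_\Delta\le1$, $D\ge1$ and $\alpha\in(0,1)$. Suppose that $\nu^2\le c\,\alpha\Phi/(DL)$. Then there are mixtures $\mathbb P_1,\mathbb P_2$ of members of $\mathcal P$, with $K=1$ and $K=2$ respectively, and a product Gaussian law $\mathbb Q$ such that*
$$|\mathbb E_{\mathbb P_i}f-\mathbb E_{\mathbb Q}f|\le\alpha\sqrt{\operatorname{Var}_{\mathbb Q}f},\qquad i=1,2,$$
*for every polynomial $f$ of degree at most $D$ in the observations.*

A consistent estimator of $K$ must distinguish at least one $\mathbb P_i$ from $\mathbb Q$. Failure of polynomials of polylogarithmic degree is standard evidence against efficient tests (Kunisky et al., 2019). It is not a proof of hardness for all algorithms.

The first term of $\Phi$ corresponds to the barrier of Brennan and Bresler (2020) for robust sparse regression. For the second term we adapt the three-moment matching of Diakonikolas et al. (2019), used in the sparse setting by Liu and Novikov (2024). Here the covariance has to be concealed along the entire series, which explains the dependence on $n$.

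## 5 Discussion

We have determined how contamination affects the detection threshold and the localization error in sparse regression with multiple change-points. In our results, efficient computation requires a stronger signal but does not change the order of the error.

Several limitations remain. The computational bounds match only up to logarithms. Algorithm 1 relies on Gaussian fourth moments, and its semidefinite programs are large; we report no numerical experiments. We also do not determine the sharp localization error for the adversary of Remark 1.

## References

- Balakrishnan, Du, Li and Singh (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.
- Baranowski, Chen and Fryzlewicz (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *JRSS B*.
- Brennan and Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
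- Cho, Kley and Li (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.
- Cho and Li (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.
- Cho and Li (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.
- Cho and Owens (2024). High-dimensional data segmentation in regression settings permitting temporal dependence and non-Gaussianity. arXiv:2209.08892.
- Diakonikolas, Kamath, Kane, Li, Moitra and Stewart (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Diakonikolas, Kane, Karmalkar, Pensia and Pittas (2022). Robust sparse mean estimation via sum of squares. *COLT*.
- Diakonikolas, Kong and Stewart (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.
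- Gao (2020). Robust regression via multivariate regression depth. *Bernoulli*.
- Gao and Wang (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.
- Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- Kunisky, Wein and Bandeira (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. Preprint.
- Ledoux and Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Lee, Seo and Shin (2016). The lasso for high dimensional regression with a possible change point. *JRSS B*.
- Leonardi and Bühlmann (2016). Computationally efficient change point detection for high-dimensional regression. arXiv:1601.03704.
- Li, Wang and Rinaldo (2023). Divide and conquer dynamic programming. arXiv:2301.10942.
- Li and Yu (2021). Adversarially robust change point detection. *NeurIPS*.
- Liu and Novikov (2024). Robust sparse regression with non-isotropic designs. *NeurIPS*.
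- Mao and Wein (2021). Optimal spectral recovery of a planted vector in a subspace. Preprint.
- Pensia, Jog and Loh (2020). Robust regression with covariate filtering. Preprint.
- Pilliat, Carpentier and Verzelen (2023). Optimal multiple change-point detection for high-dimensional data. arXiv:2011.07818.
- Rinaldo, Wang, Wen, Willett and Yu (2021). Localizing changes in high-dimensional regression models. arXiv:2010.10410.
- Rousseeuw and Hubert (1999). Regression depth. *JASA*.
- Sasai and Fujisawa (2022). Outlier robust and sparse estimation of linear regression coefficients. Preprint.
- Verzelen (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*
- Wang, Zhao, Lin and Willett (2021). Statistically and computationally efficient change point localization in regression settings. *JMLR* 22.
- Xu, Wang, Zhao and Yu (2024). Change point inference in high-dimensional regression models under temporal dependence. arXiv:2207.12453.

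## Appendix A. Proofs Related to Theorem 1

"With high probability" means with probability at least $1-(pn)^{-A}$, where the fixed number $A$ can be made as large as needed by enlarging constants. We use at most $Cn^2$ such events.

By Bernstein's inequality and (1), with high probability
$$|\mathcal O\cap J|\le qN\tag{6}$$
for every pair $(J,q)$ used in Algorithms 1 and 2. This is the only property of the contamination used in this appendix. All the other events concern clean data. Note that $q\ge L/N$.

Sums below run over $J$, and $S^\circ=N^{-1}\sum x_t^\circ x_t^{\circ\top}$. For $w\in\mathcal W(J,q)$ put $v_t=1-w_t\mathbf 1\{t\notin\mathcal O\}$. By (6), $v$ belongs to $\mathcal V=\{v\in[0,1]^J:\sum v_t\le2qN\}$. For any function $f$,
$$\sum_tw_tf(x_t,y_t)-\sum_tf(x_t^\circ,y_t^\circ)=\sum_{t\in\mathcal O}w_tf(x_t,y_t)-\sum_tv_tf(x_t^\circ,y_t^\circ).\tag{7}$$

**Proof of Theorem 1.** The condition $\Psi_j(h)\le c$ makes $q=q_h$ and $q_n\le q_h$ as small as required.

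*Version 0.* By Lemma 3 and (6), the empirical average in Algorithm 2 is uniformly within $r=C\sqrt{sL/N}+2q$ of its clean expectation. At the true $\beta$ this expectation is zero for every $u$. Hence at $\widehat\beta_I$ it is at most $2r$ for every $2s$-sparse $u$.

For centered jointly Gaussian variables with correlation $\varrho$, the product of their signs has mean $(2/\pi)\arcsin\varrho$. Taking $u=\beta-\widehat\beta_I$ gives
$$\frac2\pi\arctan\frac{\|\widehat\beta_I-\beta\|_\Sigma}{\sigma}\le2r.$$
Since $r^2\le C\Psi_0(h)$ is small, the claim follows.

*Version 1.* Apply Lemma 2 with $(\omega,a)=(C_x,0)$.

*Version 2.* By Lemma 1 and $n\ge L^5$, we may apply Lemma 2 with
$$\omega\le Cq_h\log(1/q_h),\qquad a\le C\sqrt{L/n}+C\epsilon_n^{1/2}(L^5/n)^{1/4}.$$

In both of the last two cases $\omega$ and $a_h$ are bounded. The summand $L/h$ of $q_h$ therefore contributes at most $CsL/h$ to the bound of Lemma 2. The remaining terms are at most $C\Psi_j(h)$. ∎

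**Lemma 1.** *If $q=q_n\le c$, then with high probability all programs in Algorithm 1 are feasible, and the output $\Gamma$ is $(\omega,a)$-close to $\Sigma$, where*
$$\omega\le Cq\log(1/q),\qquad a\le C\big(\sqrt{qb}+\sqrt{L/n}\big).$$

**Proof.** Work on (6) and the event of Lemma 4. We show that each round preserves the property that $\Gamma$ is $(\omega,a)$-close to $\Sigma$. The stated bounds then follow from the recursion and $q\ge1/n$.

**Step 1: feasibility.** Put $R=\Sigma-\Gamma$. Since $\mathbb E(x_t^{\circ\top}\theta)^4=3\Sigma[\theta]^2$,
$$\frac1N\sum_tg_{x_t^\circ}(\theta)=6\Gamma[\theta]^2+3R[\theta]^2+F_0[\theta].\tag{8}$$
Here $F_0$ is the centered empirical fourth moment tensor minus $6(S^\circ-\Sigma)\otimes\Gamma$. Lemma 4a gives $\|F_0\|_{\max}\le b$, simultaneously for all $0\preceq\Gamma\preceq C_xI$.

Take $E_1,E_2$ for $R$ from (3). Let $A=R+\omega I-E_1$ and $A'=2\omega I+E_2-E_1$, so that $0\preceq A\preceq A'$. The polynomial $A'[\theta]^2-A[\theta]^2$ is a product of two positive semidefinite quadratic forms, and hence a sum of squares. Consequently
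$$\begin{aligned}
R[\theta]^2&\le3\{A[\theta]^2+\omega^2\|\theta\|_2^4+E_1[\theta]^2\}\\
&\le27\omega^2\|\theta\|_2^4+6(E_2-E_1)[\theta]^2+3E_1[\theta]^2,
\end{aligned}$$
and both differences are sums of squares. The last two terms are represented by a tensor with entries at most $27a^2$ in absolute value. Each $g_{x_t^\circ}$ is a square, so (8) shows that $w_t=\mathbf 1\{t\notin\mathcal O\}$ is feasible in (4).

**Step 2: the retained outliers.** Let $(w,F)$ be any feasible pair. By (4), (7) and (8), for every $\theta$,
$$\frac1N\sum_{t\in\mathcal O}w_tg_{x_t}(\theta)\le81\omega^2\|\theta\|_2^4+(F-F_0)[\theta]+\frac1N\sum_tv_tg_{x_t^\circ}(\theta).$$
Fix $U\succeq0$ and average this inequality over $\theta\sim N(0,U)$. The Gaussian fourth moment formula gives
$$\mathbb E\|\theta\|_2^4\le3(\operatorname{tr}U)^2,\qquad\|\mathbb E\theta^{\otimes4}\|_1\le3\|U\|_1^2.$$
Together with Jensen's inequality, it also gives
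$$(U[x]-3\langle U,\Gamma\rangle)^2\le\mathbb Eg_x(\theta)\le3U[x]^2+27C_x^2(\operatorname{tr}U)^2.$$
Define
$$M(U)=\{\omega+\sqrt q\log(1/q)\}\operatorname{tr}U+(a+\sqrt b)\|U\|_1.$$
Lemma 4c and (6) now yield
$$\frac1N\sum_tv_tU[x_t^\circ]^2\le CM(U)^2,\qquad\frac1N\sum_{t\in\mathcal O}w_tU[x_t]^2\le CM(U)^2.$$

**Step 3: contraction.** By (7), Cauchy–Schwarz and Lemma 4a,
$$|\langle U,S_w-\Sigma\rangle|\le C\sqrt q\,M(U)+C\sqrt{L/n}\,\|U\|_1.$$
Let $(\omega',a')$ be the updated values. If $C\sqrt q\le1/4$ and $C_2$ is large, then $S_w$ is $(\omega'/2,a'/2)$-close to $\Sigma$. Thus $\Sigma$ is feasible in the last step of the round. By the triangle inequality, every feasible choice is $(\omega',a')$-close to $\Sigma$. ∎

**Lemma 2.** *Let $\beta_t^*\equiv\beta$ on $I$, let $q=q_h\le1/4$, and let $\omega,a\ge0$ be deterministic. Suppose that*
$$r^2:=sL/h+q^2\log(1/q)+q\omega+qsa_h\le c.$$
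*With high probability, for every $\Gamma$ that is $(\omega,a)$-close to $\Sigma$, the weighting program of Algorithm 2 is feasible and $\|\widehat\beta_I-\beta\|_\Sigma\le C\sigma r$.*

**Proof. Step 1: the weights.** For $w_t=\mathbf 1\{t\notin\mathcal O\}$ we have $S_w\preceq S^\circ$. This choice is feasible by (3) and Lemma 4a. Conversely, every feasible $w$ satisfies
$$S_w[\theta]\le S^\circ[\theta]+2\omega\|\theta\|_2^2+2a_h\|\theta\|_1^2.$$
With $Q$ as in Lemma 4b, identity (7) gives
$$\frac1N\sum_{t\in\mathcal O}w_t(x_t^\top\theta)^2\le2\omega\|\theta\|_2^2+2a_h\|\theta\|_1^2+Q(\theta)^2.\tag{9}$$

**Step 2: comparison with the clean loss.** Define
$$G(\theta)=\frac1N\sum_tw_t\{|y_t-x_t^\top(\beta+\theta)|-|y_t-x_t^\top\beta|\},\qquad G^\circ(\theta)=\frac1N\sum_t\{|\xi_t-x_t^{\circ\top}\theta|-|\xi_t|\}.$$
By (7), Cauchy–Schwarz, (9) and Lemma 4b, for all $\theta$,
$$\begin{aligned}
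|G(\theta)-G^\circ(\theta)|&\le\frac1N\sum_{t\in\mathcal O}w_t|x_t^\top\theta|+\frac1N\sum_tv_t|x_t^{\circ\top}\theta|\\
&\le\rho_0\|\theta\|_\Sigma+\frac\lambda4\|\theta\|_1,
\end{aligned}\tag{10}$$
where $\rho_0=C\{q\sqrt{\log(1/q)}+\sqrt{q\omega}\}$.

**Step 3: the clean loss.** Set
$$\rho=\rho_0+2\lambda\sqrt{s/c_x},\qquad R=10\rho\sigma,\qquad B=2\rho R/\lambda.$$
These numbers are deterministic, $\rho\le Cr$, and $R\le\sigma$. With high probability,
$$G^\circ(\theta)\ge-\frac\lambda4\|\theta\|_1\ \text{ for all }\theta,\qquad\sup_{\|\theta\|_1\le B}|G^\circ(\theta)-\mathbb EG^\circ(\theta)|\le CB\sqrt{L/N}\le\rho R.\tag{11}$$
The first bound follows from convexity, because the gradient of $G^\circ$ at zero has law $N(0,\Sigma/N)$. For the second, use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). They bound the exponential moments of the supremum by those of $4B\|Z\|_\infty$, where $Z\sim N(0,\Sigma/N)$. Chernoff's bound then gives the claim.

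**Step 4: conclusion.** Suppose that $\|\widehat\beta_I-\beta\|_\Sigma>R$. By convexity, some $\theta$ with $\|\theta\|_\Sigma=R$ satisfies
$$G(\theta)+\lambda(\|\beta+\theta\|_1-\|\beta\|_1)\le0.$$
Since $\|\beta+\theta\|_1-\|\beta\|_1\ge\|\theta\|_1-2\sqrt s\|\theta\|_2$, inequality (10) implies
$$G^\circ(\theta)+\tfrac34\lambda\|\theta\|_1\le\rho R.$$
The first part of (11) gives $\|\theta\|_1\le B$. The second then gives
$$2\rho R\ge\sqrt{2/\pi}\,\big(\sqrt{\sigma^2+R^2}-\sigma\big)\ge\frac{R^2}{4\sigma}.$$
This contradicts $R=10\rho\sigma$. ∎

### A.1 Additional Technical Lemmas

In this subsection $J$ is a fixed set of $N$ times. All data are clean, and we omit the superscript.

**Lemma 3.** *If $\beta_t^*$ is constant on $J$, then with high probability*
$$\frac1N\sum_t\mathrm{sgn}(x_t^\top u)\,\mathrm{sgn}(y_t-x_t^\top\beta)$$
*is within $C\sqrt{sL/N}$ of its expectation for all $2s$-sparse $u$ and $\beta$.*

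**Proof.** For fixed supports, each factor belongs to a class of VC dimension at most $2s+1$. By Sauer's lemma and a count of supports, the products realize at most $(pn)^{Cs}$ sign patterns on $2N$ points. Apply the Vapnik–Chervonenkis inequality. ∎

**Lemma 4.** *Let $L/N\le q\le1/4$. With high probability the following hold.*

**a.** $\|S^\circ-\Sigma\|_{\max}\le C\sqrt{L/N}$ *and* $\|N^{-1}\sum x_t^{\otimes4}-\mathbb Ex_t^{\otimes4}\|_{\max}\le CL^{5/2}N^{-1/2}$.

**b.** *For all $\theta$,*
$$Q(\theta):=\max_{v\in\mathcal V}\Big\{\frac1N\sum_tv_t(x_t^\top\theta)^2\Big\}^{1/2}\le C\sqrt{q\log(1/q)}\,\|\theta\|_2+C\sqrt{L/N}\,\|\theta\|_1.$$

**c.** *For all $U\succeq0$ and $v\in\mathcal V$,*
$$\frac1N\sum_tv_tU[x_t]^2\le Cq\log^2(1/q)(\operatorname{tr}U)^2+CL^{5/2}N^{-1/2}\|U\|_1^2.$$

**Proof.** Let $\bar x_t=x_t\mathbf 1\{\|x_t\|_\infty^2\le CL\}$. With high probability $\bar x_t=x_t$ for all $t$.

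**a.** The first bound is Bernstein's inequality. For the second, apply Hoeffding's inequality to the entries of $\bar x_t^{\otimes4}$. By Cauchy–Schwarz, truncation changes their means by at most $C/n$.

**b.** For a fixed unit vector $\theta$ and $T=C\log(1/q)$,
$$\mathbb EQ(\theta)^2\le2qT+\mathbb E\{(x_t^\top\theta)^2-T\}_+\le Cq\log(1/q).$$
Also, $Q(\theta)$ is a $\sqrt{C_x/N}$-Lipschitz function of standard Gaussian variables, and $Q$ is a seminorm in $\theta$.

Let $k=\lceil Nq\log(1/q)/L\rceil$. Apply Gaussian concentration on a $1/2$-net of the unit sphere of each $k$-dimensional coordinate subspace. There are at most $(5p)^k$ net points, so
$$Q(\theta)\le C\sqrt{q\log(1/q)}\,\|\theta\|_2\quad\text{for all }k\text{-sparse }\theta.$$
Split a general $\theta$ into groups of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $\|\theta\|_2+\|\theta\|_1/\sqrt k$, which proves the claim.

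**c.** With $T$ as above,
$$U[x]^2\le2T^2(\operatorname{tr}U)^2+2\langle U,xx^\top-TI\rangle_+^2.$$
The ratio $U[x_t]/\operatorname{tr}U$ is a convex combination of squared centered Gaussians with variances at most $C_x$. By Jensen's inequality, $\mathbb E\exp\{U[x_t]/(4C_x\operatorname{tr}U)\}\le\sqrt2$. Hence
$$\mathbb E\langle U,\bar x_t\bar x_t^\top-TI\rangle_+^2\le Cq(\operatorname{tr}U)^2.$$

It remains to bound the deviation of the empirical average from this expectation. By homogeneity we may assume $\|U\|_1\le1$. The entries of $\bar x_t\bar x_t^\top-TI$ are bounded by $CL$, so the corresponding linear class has Rademacher average at most $CL\sqrt{L/N}$. On the relevant range, $z\mapsto z_+^2$ is $CL$-Lipschitz and bounded by $CL^2$. Symmetrization, contraction and the bounded differences inequality give a uniform deviation of at most $CL^2\sqrt{L/N}$. ∎

## Appendix B. Proofs Related to Theorem 2

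**Proof of Theorem 2.** If $h\ge\Delta_k/40$, then $\Psi_j(h)\le C\Psi_j(\Delta_k)$. For such $h$ and large $C_{\rm snr}$, condition (5) has two consequences. First, on the event of Theorem 1, RLS has error at most $\kappa_k/10$ on every interval of length $h$ without a change. Second,
$$\sqrt{\log(n)/h}+\epsilon_h\le\nu_k/120.\tag{12}$$

**Step 1: detection.** Condition on the data in $T_0$. The votes of a given probe at times in $T_1\cup T_2$ are then independent. Each has mean within $2\pi_i$ of the mean of the corresponding clean vote. By Hoeffding's inequality, with probability at least $1-2n^2n^{-27/4}$,
$$|W_{t,h}-\mathbb E(W_{t,h}\mid T_0\text{ data})|\le3\sqrt{h\log n}\quad\text{for all probes}.$$
Let $\mathcal E$ be the event that this and the conclusion of Theorem 1 both hold. It depends only on the data in $T_0\cup T_1$, and $\mathbb P(\mathcal E)\ge1-n^{-3}$. We work on $\mathcal E$.

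If $\beta_i^*$ is constant on a core, its clean votes are identically distributed, whatever $\alpha_\pm$ may be. Each half contains $h/3$ times from $T_1$. The conditional mean of $W_{t,h}$ is then at most $2(m+2\epsilon h)\le4h\epsilon_h$, so the core is not flagged. Thus every flagged core contains a change-point.

For each $k$, choose $h\in\mathcal H\cap(\Delta_k/40,\Delta_k/20]$. This is possible because (5) forces $\Delta_k\ge60$. By Lemma 5,
$$W_{\eta_k,h}\ge\frac{2h\nu_k}{15}-4h\epsilon_h-3\sqrt{h\log n}.$$
By (12), the core $I_k=(\eta_k-h,\eta_k+h]$ is flagged.

**Step 2: counting.** The core $I_k$ meets a selected core that is no longer than $I_k$, possibly $I_k$ itself. That core lies within distance $\Delta_k/5$ of $\eta_k$, so the change-point it contains is $\eta_k$, and it contains no other. Selected cores are disjoint and each contains a change-point, so there are no further selected cores. Hence
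$$\widehat K=K,\qquad|\widetilde\eta_k-\eta_k|\le\Delta_k/20.$$

Each estimated gap is now between $0.9$ and $1.1$ times the true gap. The length used in Stage 3 therefore satisfies $0.11\Delta_k\le h\le0.275\Delta_k$. Its core contains $\eta_k$, and its two outer intervals lie in the two segments adjacent to $\eta_k$. So Lemma 5 applies to this probe.

**Step 3: localization.** Condition on the data in $T_0\cup T_1$. Let $Z_l$ be the sum of the first $l$ votes in $T_2$ after $\eta_k$, within the core. Put $l_0=\lceil200u/\nu_k^2+40m/\nu_k\rceil$. For $l\ge l_0$, Lemma 5, (1) and (12) give
$$\mathbb EZ_l\ge l\nu_k/5-2m-6\epsilon l\ge l\nu_k/10.$$
By Hoeffding's lemma,
$$M_l=\exp\{(\nu_k/10)(\mathbb EZ_l-Z_l)-l\nu_k^2/200\}$$
is a supermartingale with $M_0=1$.

If $\widehat\eta_k\ge\eta_k+3l_0$, then $Z_l\le0$ for some $l\ge l_0$. For that $l$ we have $M_l\ge\exp(l\nu_k^2/200)\ge e^u$. By Ville's maximal inequality this has probability at most $e^{-u}$. The same argument applies to the negated votes to the left of $\eta_k$. Finally, $3l_0\le603u/\nu_k^2+120m/\nu_k$. ∎

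**Proof of Remark 1.** Appendix A used only (6) and events of the clean sample, so Theorem 1 remains valid. Keep only the $s$ largest entries of each RLS estimate. This at most doubles its Euclidean error, and it leaves Version 0 unchanged.

Apply Lemma 3 to $I\cap T_1$ and $I\cap T_2$ for every interval $I$ without a change. Each sum of observed votes over such a set is then within $C\sqrt{|I|sL}+2(m+\epsilon|I|)$ of its clean expectation, uniformly over $s$-sparse $\alpha_\pm$.

In Stage 1, replace $3\sqrt{h\log n}$ by $C\sqrt{hsL}$. Steps 1 and 2 go through, since (5) makes $\sqrt{sL/h}$ a small multiple of $\nu_k$. In Step 3,
$$Z_l\ge l\nu_k/5-C\sqrt{lsL}-2m-6\epsilon l,$$
which is positive whenever $l\ge C(sL/\nu_k^2+m/\nu_k)$. ∎

### B.1 Additional Technical Lemmas

**Lemma 5.** *Let $\alpha_-,\alpha_+$ be fixed vectors within $\kappa_k/10$, in $\|\cdot\|_\Sigma$, of $\beta^*_{\eta_k}$ and $\beta^*_{\eta_k+1}$ respectively. Then a clean vote has mean at least $\nu_k/5$ on $(\eta_k,\eta_{k+1}]$ and at most $-\nu_k/5$ on $(\eta_{k-1},\eta_k]$.*

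**Proof.** Let $\delta$ be the jump, $d=\alpha_+-\alpha_-$ and $\theta=\beta^*_{\eta_k+1}-(\alpha_++\alpha_-)/2$. Both $d$ and $2\theta$ are within $\kappa_k/5$ of $\delta$. Hence $\|\theta\|_\Sigma\ge0.4\kappa_k$, and the cosine of the $\Sigma$-angle between $d$ and $\theta$ is at least $\cos(2\arcsin0.2)=0.92$.

After the change, the two Gaussian variables in (2) therefore have correlation at least $0.92\cdot0.4\nu_k/\sqrt{1.16}\ge0.34\nu_k$. The vote has mean at least $(2/\pi)\,0.34\nu_k\ge\nu_k/5$. The other side is symmetric. ∎

## Appendix C. Proofs Related to Theorems 3 and 4

Both proofs use the following construction. Take $s$ disjoint groups of $M=\lfloor p/s\rfloor$ coordinates. Let $u$ equal $s^{-1/2}$ at one uniformly chosen coordinate of each group, and zero elsewhere. For an independent copy $u'$, the variable $X=s\langle u,u'\rangle$ is $\mathrm{Bin}(s,1/M)$.

For $\omega\in[0,1/2]$, set
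$$\Sigma=I-\omega uu^\top,\qquad\beta_t^*=\iota_t\nu u/\sqrt{1-\omega}.$$
On $(0,\Delta]$, $(\Delta,2\Delta]$ and $(2\Delta,n]$, the values of $\iota_t$ are $(1,1,0)$ under $\mathbb P_1$ and $(-1,1,0)$ under $\mathbb P_2$. Under $\mathbb Q$, the responses have the same law as under $\mathbb P_1$ and $\mathbb P_2$, and the covariates are $N(0,I)$ and independent of them.

Let $\widetilde y_t$ be the standardized response. Given $u$ and $y_t$, the clean projection $x_t^{\circ\top}u$ is $N(\mu,1-\gamma)$, where
$$\mu=\rho_t\widetilde y_t,\qquad\gamma=\omega+\rho_t^2,\qquad\rho_t=\iota_t\nu\sqrt{(1-\omega)/(1+\nu^2)}.$$
The component orthogonal to $u$ is an independent standard Gaussian vector. Our contamination changes only the projection, by a rule whose law does not depend on $u$.

Let $\mathrm{He}_k$ be the monic Hermite polynomials, and define
$$H_{t,k}=\mathbb E\{\mathrm{He}_k(x_t^\top u)\mid u,y_t\},\qquad c_{t,k}=\mathbb EH_{t,k}^2/k!.$$
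The orthonormal Hermite polynomial in $x_t$ with multi-index $\mathbf a$ has conditional mean $H_{t,|\mathbf a|}u^{\mathbf a}/\sqrt{\mathbf a!}$. Expand $f$ in these polynomials, with coefficients depending on the responses. Cauchy–Schwarz and the multinomial theorem give, as in Mao and Wein (2021),
$$|\mathbb E_{\mathbb P_i}f-\mathbb E_{\mathbb Q}f|^2\le(V_D-1)\operatorname{Var}_{\mathbb Q}f,\qquad V_D=\sum_{k_1+\dots+k_n\le D}\mathbb E(X/s)^{\sum_tk_t}\prod_tc_{t,k_t}.\tag{13}$$
By Parseval's identity, $V_\infty-1$ is the $\chi^2$ divergence of $\mathbb P_i$ from $\mathbb Q$ for the uncontaminated laws with $\omega=0$.

**Proof of Theorem 3.** Take $\Sigma=I$. Two clean observations whose coefficients differ by a vector of norm $\nu$ have Kullback–Leibler divergence $\nu^2/2$, and so total variation distance at most $\nu$. By maximal coupling, one can be turned into the other with $\pi_t\le\nu$.

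**a.** For small $c$, either $\nu\le\epsilon_\Delta$ or $\Delta\nu^2\le sL/24$.

In the first case, let $\beta_t^*=\nu e_1$ for $t\le\Delta$ and $\beta_t^*=0$ afterwards. Corrupt the first $\Delta$ observations so that they have the law corresponding to $\beta=0$. This respects (1), because $\nu l\le\epsilon l+m$ for $l\le\Delta$. The observed law is that of a clean model with $K=0$.

In the second case, we use a second moment argument of the kind in Verzelen (2012). Take $\mathbb P_1,\mathbb P_2$ with $\omega=0$ and no contamination. Then $H_{t,k}=\rho_t^k\mathrm{He}_k(\widetilde y_t)$ and $c_{t,k}=\rho_t^{2k}$, so
$$V_\infty=\mathbb E\Big(1-\frac{\nu^2}{1+\nu^2}\frac Xs\Big)^{-2\Delta}\le\mathbb Ee^{2\Delta\nu^2X/s}\le\Big(1+\frac{p^{1/6}}M\Big)^s\le\exp(2p^{-1/6}).$$
Here we used $L\le2\log p$ and $s^3\le p$. For large $p$, the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ is at most $1/2$, which proves the claim.

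**b.** Let $l=\lfloor\min\{\Delta,\max(\nu^{-2},m/\nu)\}\rfloor\ge1$. Compare a change from $\nu e_1$ to zero at $\Delta$ with the same change at $\Delta+l$. If $l\nu\le m$, contamination makes the two observed laws identical. Otherwise $l\nu^2\le1$, and by Pinsker's inequality the clean laws are within total variation distance $1/2$. In either case the error is at least $l/2$ with probability at least $1/4$ under one of the two models. Finally, $l/2\ge\frac18\min\{\Delta,\nu^{-2}+m/\nu\}$. ∎

**Proof of Theorem 4. Step 1: the contamination.** Put $r_t=\epsilon_\Delta/8$ for $t\le2\Delta$ and $r_t=\epsilon_n/8$ afterwards.

If $t\le2\Delta$ and $\widetilde y_t^2>8L$, replace the projection by an independent $g\sim N(0,1)$. This has probability at most $2n^{-4}\le\epsilon_\Delta/8$, and it gives $H_{t,k}=0$ for all $k\ge1$.

In all other cases, replace the projection with probability $r_t$ by $g+\zeta$. The variable $\zeta$ is independent of $g$, and its conditional law given $y_t$ is specified below. Then $\sum_{t\in I}\pi_t\le\epsilon|I|/4+5m/8$, so (1) holds.

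In these remaining cases $\mu^2\le8L\nu^2$ and
$$H_{t,k}=(1-r_t)H_k^\circ+r_t\mathbb E\zeta^k,\qquad H_k^\circ=\mathbb E(\mu+\mathrm i\sqrt\gamma\,g)^k.$$
In particular,
$$H_1^\circ=\mu,\quad H_2^\circ=\mu^2-\gamma,\quad H_3^\circ=\mu^3-3\mu\gamma,\quad|H_k^\circ|\le(|\mu|+\sqrt{k\gamma})^k.$$

**Step 2: matching moments.** Write $\phi=\min\{1,s\epsilon_n^{1/2}n^{-1/4}\}$.

*Case 1: $s\Delta^{-1/2}\ge\phi$.* Take $\omega=0$ and $\zeta=-(1-r_t)\mu/r_t$, so that $H_{t,1}=0$. Set $k_0=2$. Let $B_t=\nu\sqrt L/r_t$ for $t\le2\Delta$ and $B_t=0$ afterwards.

*Case 2: $s\Delta^{-1/2}<\phi$.* This implies $n\epsilon_n^2\ge1$. Set $k_0=4$, $\omega=c_1\alpha\phi/D$ for a small constant $c_1$, and $B_t^2=\omega(1-r_t)/r_t$. By hypothesis, $\nu^2L\le2(c/c_1)\epsilon_\Delta\omega$.

To make $H_{t,1}=H_{t,2}=H_{t,3}=0$, the first three moments of $\zeta/B_t$ must equal
$$\Big(-\frac{\mu B_t}{\omega},\ \ \frac{\gamma-\mu^2}{\omega},\ \ \frac{3\mu\gamma-\mu^3}{\omega B_t}\Big).$$
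This vector equals $(0,1,0)$ for $t>2\Delta$, and is within $C\sqrt{c/c_1}$ of it otherwise. The law with mass $0.4$ at each of $\pm\frac12$ and mass $0.1$ at each of $\pm2$ has moments $(0,1,0)$. The Vandermonde matrix of these four points is invertible, so every sufficiently close moment vector is also realized by a probability law on them. For small $c/c_1$, the required $\zeta$ therefore exists and satisfies $|\zeta|\le2B_t$.

In both cases $H_{t,k}=0$ for $1\le k<k_0$, and $|H_{t,k}|\le r_t(C\sqrt kB_t)^k$ for $k\ge k_0$. In Case 2 this uses $\mu^2+\gamma\le C\omega\le Cr_tB_t^2$. Since $k^k\le e^kk!$, we obtain $c_{t,k}\le r_t^2(CB_t^2)^k$.

**Step 3: summation.** Since $M\ge s$, all factorial moments of $X$ are at most one. Hence $\mathbb EX^k\le k^k\le D^k$ for $1\le k\le D$. By (13),
$$\log V_D\le\sum_t\sum_{k\ge k_0}r_t^2(CB_t^2D/s)^k.$$

In Case 1, the ratio of each geometric series is at most $Cc\alpha/(\epsilon_\Delta\sqrt\Delta)\le1/2$. Only $2\Delta$ times contribute, so $\log V_D\le Cc^2\alpha^2$.

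In Case 2, $r_t\ge\epsilon_n/8$, so the ratio is at most $Cc_1\alpha(n\epsilon_n^2)^{-1/4}\le1/2$. Hence
$$\log V_D\le Cn\epsilon_n^{-2}(\omega D/s)^4\le Cc_1^4\alpha^4.$$

Choosing first $c_1$ and then $c$ small gives $V_D-1\le\alpha^2$ in both cases. The theorem follows from (13). ∎
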